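\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\Lip}{Lip}

\title[The singular limit for mean field games of acceleration]
{A short proof of the singular limit for mean field games of acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Mendico's theorem that mean field games of acceleration converge, along subsequences, to a classical first order mean field game as the cost of acceleration vanishes. The assumptions are his: $C^1$ data with natural growth bounds, uniform convexity in the velocity, and a compactly supported initial density. One linear differential equation replaces the equicontinuity estimates for the perturbed value functions. For mechanical Lagrangians with bounded force, the same argument gives convergence to a mean field game of control. There the joint law of position and velocity converges uniformly away from the initial time, and we show that this restriction is necessary.
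\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a singularly perturbed control system, part of the state can be steered much faster than the rest, and one expects that part to disappear in the limit. For mean field games (MFG) \cite{LL,HMC}, a natural instance occurs when the players control their acceleration \cite{AMMT,CM} and accelerating becomes free. The velocity should then turn from a state into a control.

This limit was studied by Mendico \cite{M}. Cannarsa and Mendico \cite{CM2} later considered rates by the nonlinear adjoint method, under different assumptions and taking the convergence of the games as known. Bardi and Cardaliaguet \cite{BC} treat another regime, with a large discount, which leads to a flocking model. We know of no proof of the convergence other than the one in \cite{M}, and our aim is to give a simpler one.

Each player pays $\frac\eps2\int|\ddot\gamma|^2$ on top of a first order cost. There are two problems, according to what that cost sees of the population.
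\begin{enumerate}
\item \textbf{Convergence to the classical MFG system.} The cost depends on the law of the positions. Theorem~\ref{thm:1} is \cite[Theorem 3.2]{M}, under the same assumptions: $C^1$ data with natural growth bounds, uniform convexity in the velocity, and a compactly supported initial density. One clause of that theorem refers to the Euler flow, which for $C^1$ data may be multivalued. We prove the clause in a form that is always meaningful, and that gives the original one whenever the flow is defined.

\item \textbf{Convergence to MFG of control.} The Lagrangian is $\frac12|v|^2+L_0(x,\mu)$, where $\mu$ is the joint law of positions and velocities. Here \cite[Theorem 3.4]{M} is not correct as printed: there is an initial layer, a sign must be changed, and one assumption is invoked but not listed. Theorem~\ref{thm:2} is the corrected statement, with boundedness of $D_xL_0$ as the missing assumption. Remark~\ref{rem:corr} gives the details.
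\end{enumerate}

The proofs go as follows.
\begin{enumerate}
\item \textbf{Towards the classical MFG system.} Given a curve $\gamma\in H^1$, let a player with arbitrary initial velocity follow it by solving
\[
\sqrt\eps\,\ddot\gamma_\eps=\dot\gamma-\dot\gamma_\eps .
\]
Then $\dot\gamma_\eps\to\dot\gamma$ in $L^2$. The cost of acceleration \emph{equals} $\frac12\|\dot\gamma_\eps-\dot\gamma\|_{L^2}^2$, so it vanishes too. Since the initial time, position and velocity may vary with $\eps$, this gives locally uniform convergence of the value functions directly. It replaces the connecting curves, the time shifts and the three equicontinuity estimates of \cite[Lemmas 4.5, 4.6 and Proposition 4.7]{M}, as well as the $C^2$ regularity of minimizers used in \cite[Theorem 4.9]{M}. We then pass to the limit in the law of the trajectories, so that no uniqueness of minimizers is needed. No comparison principle is used either.

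\item \textbf{Towards MFG of control.} The optimal velocity solves a linear equation with constant coefficients and a Lipschitz right-hand side. Solving it shows that the velocity is a uniformly Lipschitz function plus an explicit initial layer. This replaces the weighted energy estimate of \cite[Section 5]{M}.
\end{enumerate}

The tools are not new. The scheme is that of $\Gamma$-convergence, and its lower bound is obtained as in \cite{M}. The equation above is the exponential regularization in time known from Landes' work on parabolic problems \cite{L}. Equilibria as measures on curves appear, for instance, in \cite{CC,BC}, and our compactness step is the one Fischer and Silva \cite{FS} use for the limit of $N$-player games. Proposition~\ref{prop:control} is classical for smoother data \cite{CS}, and its two-sided differentiability argument is familiar from weak KAM theory \cite{F}. We prove it in full because our data are only $C^1$.

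Section~\ref{sec:prelim} collects notation, and Section~\ref{sec:setting} contains the assumptions and the two theorems. They are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}, without using any result of \cite{M}.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Notation}
Fix $T>0$, and let $\Gamma=C([0,T];\R^d)$ with the uniform norm. We write $e_t(\gamma)=\gamma(t)$ and, for $C^1$ curves, $E_t(\gamma)=(\gamma(t),\dot\gamma(t))$. We set $\pi_1(x,v)=x$. For $\gamma\in H^1(t,T;\R^d)$ let
\[
\|\gamma\|_t=\max_{[t,T]}|\gamma|+\|\dot\gamma\|_{L^2(t,T)} .
\]
Closed balls for this norm are compact for uniform convergence, by the Ascoli--Arzel\`a theorem and weak compactness in $L^2$. When $t=T$, a curve is a point and all integrals over $[t,T]$ vanish.

\subsection{The Wasserstein spaces}
For a Polish metric space $X$, let $\PP_1(X)$ be the set of Borel probability measures with finite first moment, with the Kantorovich--Rubinstein distance $d_1$. The image of $\eta$ under $f$ is $f\sharp\eta$. We use three standard facts (see \cite[Chapter 6]{V}).
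\begin{itemize}
\item[(W1)] If $f$ is $1$-Lipschitz, then $d_1(f\sharp\eta,f\sharp\eta')\le d_1(\eta,\eta')$. For any two Borel maps, $d_1(f\sharp\eta,f'\sharp\eta)\le\int\operatorname{dist}(f,f')\,d\eta$.
\item[(W2)] If $X$ is compact, so is $\PP_1(X)$.
\item[(W3)] If $\eta_k\to\eta$ and $\eta_k(S_k)=1$, then each point of $\spt\eta$ is a limit of points $z_k\in S_k$. Indeed, every open ball around it has positive $\eta_k$-measure for large $k$.
\end{itemize}

\section{Setting and main results}\label{sec:setting}

\subsection{Convergence to classical MFG system}
We take the assumptions of \cite{M} on $L_0:\R^{2d}\times\PP_1(\R^d)\to\R$, on $g:\R^d\times\PP_1(\R^d)\to\R$ and on $\mu_0$. We may suppose that the constant $M_0$ is at least $1$.
\begin{itemize}
\item[\textbf{(M1)}] $L_0$ is continuous, and of class $C^1$ in $(x,v)$.
\item[\textbf{(M2)}] $D_v^2L_0\ge M_0^{-1}\mathrm{Id}$, that is, $L_0-|v|^2/(2M_0)$ is convex in $v$. Also,
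\[
|D_xL_0|\le M_0(1+|v|^2),\qquad |D_vL_0|\le M_0(1+|v|).
\]
\item[\textbf{(M3)}] For some nondecreasing $\theta,\omega_0:\R_+\to\R_+$ with $\omega_0(0^+)=0$,
\[
|L_0(x,v,m)-L_0(x,v,m')|\le\theta(|x|)\,\omega_0(d_1(m,m')).
\]
\item[\textbf{(BC1)}] $\mu_0\in\PP_1(\R^{2d})$ has a compactly supported density.
\item[\textbf{(BC2)}] $g(\cdot,m)\in C_b^1(\R^d)$, $|D_xg|\le2M_0$, and $g(x,\cdot)$ is continuous.
\end{itemize}
Put $m_0=\pi_1\sharp\mu_0$ and $H_0(x,p,m)=\sup_v\{-\langle p,v\rangle-L_0(x,v,m)\}$. With $m^\eps_t=\pi_1\sharp\mu^\eps_t$, the MFG system of acceleration on $[0,T]\times\R^{2d}$ is
\begin{equation}\label{eq:eps}
\begin{cases}
-\partial_tu^\eps+\frac1{2\eps}|D_vu^\eps|^2-\langle D_xu^\eps,v\rangle-L_0(x,v,m_t^\eps)=0,\\
\partial_t\mu_t^\eps+\langle D_x\mu_t^\eps,v\rangle-\frac1\eps\ddiv_v(\mu_t^\eps D_vu^\eps)=0,\\
\mu_0^\eps=\mu_0,\qquad u^\eps(T,x,v)=g(x,m_T^\eps).
\end{cases}
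\end{equation}
(The transport term is written with the sign that corresponds to $\dot x=v$.) For a flow $m\in C([0,T];\PP_1(\R^d))$, define
\[
A_t[m](\gamma)=\int_t^TL_0(\gamma(s),\dot\gamma(s),m_s)\,ds+g(\gamma(T),m_T).
\]

As in \cite[Section 3]{M}, a \emph{solution} of \eqref{eq:eps} consists of the value function and of the image of $\mu_0$ under optimal trajectories. Precisely, $\mu^\eps\in C([0,T];\PP_1(\R^{2d}))$, $\mu^\eps_0=\mu_0$,
\begin{equation}\label{eq:value}
u^\eps(t,x,v)=\inf_{\substack{\gamma\in H^2(t,T;\R^d)\\ \gamma(t)=x,\ \dot\gamma(t)=v}}
\Big\{\frac\eps2\int_t^T|\ddot\gamma|^2\,ds+A_t[m^\eps](\gamma)\Big\},
\end{equation}
and $\mu_t^\eps=E_t\sharp\eta^\eps$ for a probability measure $\eta^\eps$ on $\Gamma$ concentrated on curves $\gamma$ that are optimal for $u^\eps(0,\gamma(0),\dot\gamma(0))$. In the notation of \cite{M}, $\eta^\eps$ is the image of $\mu_0$ under $(x,v)\mapsto\gamma^\eps_{(x,v)}$.

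\begin{theorem}[\textbf{Main result 1}]\label{thm:1}
Assume \textup{(M1)--(M3), (BC1), (BC2)}, and let $(u^\eps,\mu^\eps)$ be solutions of \eqref{eq:eps}. Every sequence of parameters decreasing to $0$ has a subsequence $\eps_k$ along which
\[
u^{\eps_k}(t,x,v)\to u^0(t,x)\quad\text{locally uniformly on }[0,T]\times\R^{2d},
\]
and $m^{\eps_k}\to m^0$ in $C([0,T];\PP_1(\R^d))$. The limits have the following properties.
\begin{itemize}
\item[(i)] $u^0\in W^{1,\infty}_{loc}([0,T]\times\R^d)$ and
\begin{equation}\label{eq:limit}
\begin{cases}
-\partial_tu^0+H_0(x,D_xu^0,m_t^0)=0,\\
\partial_tm_t^0-\ddiv\big(m_t^0D_pH_0(x,D_xu^0,m_t^0)\big)=0,\\
m_0^0=m_0,\qquad u^0(T,x)=g(x,m_T^0).
\end{cases}
\end{equation}
The first equation holds in the viscosity sense and the second in distributions. For every $t$, the gradient $D_xu^0(t,\cdot)$ exists $m^0_t$-a.e.

\item[(ii)] The Euler equation of $L_0$ transports $m_0$ to $m_t^0$. That is, $m^0_t=e_t\sharp\eta$ for all $t$, where $\eta\in\PP_1(\Gamma)$ and $\eta$-a.e.\ curve $\gamma$ is a minimizer for $u^0(0,\gamma(0))$ and solves
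\begin{equation}\label{eq:euler}
p=-D_vL_0(\gamma,\dot\gamma,m_t^0),\qquad \dot p=-D_xL_0(\gamma,\dot\gamma,m_t^0)\qquad\text{a.e.},
\end{equation}
with $(\gamma,p)$ absolutely continuous and $p(0)=D_xu^0(0,\gamma(0))$. In particular, whenever \eqref{eq:euler} defines a flow $\Phi_t:(\gamma(0),p(0))\mapsto(\gamma(t),p(t))$,
\[
m_t^0=\big[x\mapsto\pi_1\Phi_t(x,D_xu^0(0,x))\big]\sharp m_0\qquad\text{for all }t\in[0,T].
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:flow}
The last formula is assertion (ii) of \cite[Theorem 3.2]{M}. In speaking of the Euler flow, that assertion presupposes uniqueness for the Cauchy problem of \eqref{eq:euler}. Uniqueness holds, for instance, if $D_{(x,v)}L_0$ is locally Lipschitz in $(x,v)$, uniformly in $m$.

It does not follow from (M1)--(M3), even along minimizers. Take $d=1$, $T>4$, and $f\ge0$ compactly supported, smooth away from $0$, and equal to $|x|^{3/4}$ on $[-1,1]$. For $L_0=\frac12v^2+\frac12f(x)^2$ and $g(x)=-\int_0^xf$, the cost of a curve is $g(\gamma(0))+\frac12\int_0^T(\dot\gamma-f(\gamma))^2$. A minimizer from $x\in[-1,0]$ reaches $0$ by time $4$, and may rest there for any length of time before moving on. This is why we state (ii) first in terms of $\eta$.
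\end{remark}

\subsection{Convergence to MFG of control}
Now let $L_0,g:\R^d\times\PP_1(\R^{2d})\to\R$. In \eqref{eq:eps} and \eqref{eq:value}, replace the running and terminal costs by
\begin{equation}\label{eq:costs}
\tfrac12|v|^2+L_0(x,\mu_t^\eps)\qquad\text{and}\qquad g(x,\mu_T^\eps).
\end{equation}
We keep (BC1) and (BC2), with $\mu$ in place of $m$; these are (A1) and (A2) in \cite{M}. We also assume:
\begin{itemize}
\item[\textbf{(C1)}] $L_0$ is continuous, and of class $C^1$ in $x$.
\item[\textbf{(C2)}] $|L_0(x,\mu)-L_0(x,\mu')|\le\theta(|x|)\,\omega_0(d_1(\mu,\mu'))$, with $\theta,\omega_0$ as in (M3).
\item[\textbf{(C3)}] $|D_xL_0|\le M_0$.
\end{itemize}

\begin{theorem}[\textbf{Main result 2}]\label{thm:2}
Assume \textup{(C1)--(C3), (BC1), (BC2)}, and let $(u^\eps,\mu^\eps)$ be solutions for the costs \eqref{eq:costs}. Every sequence of parameters decreasing to $0$ has a subsequence $\eps_k$ for which there are $u^0\in W^{1,\infty}_{loc}([0,T]\times\R^d)$ and $\mu^0\in C([0,T];\PP_1(\R^{2d}))$ such that $u^{\eps_k}\to u^0$ locally uniformly on $[0,T]\times\R^{2d}$ and
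\begin{equation}\label{eq:layer}
d_1(\mu_t^{\eps_k},\mu_t^0)\le r_k+Ce^{-t/\sqrt{\eps_k}}\qquad\text{for all }t\in[0,T],
\end{equation}
with a constant $C$ and numbers $r_k\to0$. In particular, $\mu^{\eps_k}\to\mu^0$ uniformly on $[\tau,T]$ for each $\tau>0$. The marginals $m^{\eps_k}_t$ converge to $m_t^0=\pi_1\sharp\mu_t^0$ uniformly on $[0,T]$, and, in the same sense as in Theorem~\ref{thm:1},
\begin{equation}\label{eq:limit2}
\begin{cases}
-\partial_tu^0+\frac12|D_xu^0|^2-L_0(x,\mu_t^0)=0,\\
\partial_tm_t^0-\ddiv(m_t^0D_xu^0)=0,\\
\mu_t^0=(\mathrm{Id},-D_xu^0(t,\cdot))\sharp m_t^0\quad\text{for all }t\in[0,T],\\
m_0^0=m_0,\qquad u^0(T,x)=g(x,\mu_T^0).
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:corr}
Theorem~\ref{thm:2} corrects \cite[Theorem 3.4]{M} in three places.
\begin{itemize}
\item[(a)] Convergence in $C([0,T];\PP_1(\R^{2d}))$, claimed there, is false. For $L_0=g=0$ the optimal velocity is $v\cosh((T-t)/\sqrt\eps)/\cosh(T/\sqrt\eps)$. Hence $\mu_t^\eps\to(\mathrm{Id},0)\sharp m_0$ for every $t>0$, while $\mu_0^\eps=\mu_0$ has a density. The pointwise limit is discontinuous, so no subsequence converges uniformly.
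\item[(b)] The third equation is printed there with $+D_xu^0$. The optimal velocity is $-D_xu^0$, in agreement with the second equation.
\item[(c)] An assumption (C3) is invoked there but not stated. Ours is what (M2) says for \eqref{eq:costs}, and the proof in \cite{M} reuses estimates obtained under (M2). Some such assumption is needed: $L_0=-|x|^4$ satisfies (C1) and (C2), and gives $u^\eps=-\infty$ for $t<T$.
\end{itemize}
\end{remark}

\section{Proof of Theorem \ref{thm:1}}\label{sec:proof1}

We first record elementary properties of the first order problem, in which $\eps$ plays no role. The singular limit is then taken in Proposition~\ref{prop:conv}. The assumptions of Theorem~\ref{thm:1} hold throughout this section.

By (M2), there is $C=C(M_0)$ such that
\begin{equation}\label{eq:growth}
C^{-1}|v|^2-C(1+|x|)\le L_0(x,v,m)-L_0(0,0,m)\le C(1+|x|+|v|^2).
\end{equation}
So the supremum defining $H_0$ is attained at a locally bounded point, which is unique by strict convexity. Therefore $H_0$ and $D_pH_0$ are continuous, and
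\begin{equation}\label{eq:legendre}
p=-D_vL_0(x,v,m)\iff v=-D_pH_0(x,p,m).
\end{equation}

\begin{lemma}\label{lem:action}
Let $m\in C([0,T];\PP_1(\R^d))$, $t\in[0,T]$ and $A_t=A_t[m]$. For each $R>0$ there is $C_R$, depending only on $R$, $M_0$ and $T$, such that the following hold.
\begin{itemize}
\item[(a)] Let $\ell(s)=x+(s-t)v$ with $|x|,|v|\le R$. If $\gamma(t)=x$ and $A_t(\gamma)\le A_t(\ell)+1$, then $\|\gamma\|_t\le C_R$.
\item[(b)] If $\|\gamma\|_t,\|\xi\|_t\le R$, then $|A_t(\gamma)-A_t(\xi)|\le C_R\|\gamma-\xi\|_t$.
\item[(c)] If $\|\gamma_k\|_t\le R$ and $\gamma_k\to\gamma$ uniformly, then $A_t(\gamma)\le\liminf_kA_t(\gamma_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $N=\|\dot\gamma\|_{L^2(t,T)}$, so that $|\gamma|\le R+\sqrt TN$. By \eqref{eq:growth} and the Lipschitz bound on $g$,
\[
1\ge A_t(\gamma)-A_t(\ell)\ge C^{-1}N^2-C_R'(1+N),
\]
because the terms $L_0(0,0,m_s)$ cancel. This bounds $N$.

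(b) Apply the Cauchy--Schwarz inequality to the following consequence of (M2):
\[
|L_0(x,v,m)-L_0(y,w,m)|\le M_0(1+|v|^2)|x-y|+M_0(1+|v|+|w|)|v-w|.
\]

(c) By (M2),
\begin{multline*}
L_0(\gamma_k,\dot\gamma_k,m_s)-L_0(\gamma,\dot\gamma,m_s)\\
\ge\langle D_vL_0(\gamma,\dot\gamma,m_s),\dot\gamma_k-\dot\gamma\rangle-M_0(1+|\dot\gamma_k|^2)|\gamma_k-\gamma|.
\end{multline*}
The integral of the right-hand side tends to $0$, since $\dot\gamma_k\rightharpoonup\dot\gamma$ in $L^2$.
\end{proof}

Straight lines pay nothing for acceleration. Hence (a) gives, for $|x|,|v|\le R$ and every $\eps>0$,
\begin{equation}\label{eq:apriori}
\|\gamma\|_t\le C_R\quad\text{for each competitor in \eqref{eq:value} of cost at most }u^\eps(t,x,v)+1.
\end{equation}

Given a flow $m^0\in C([0,T];\PP_1(\R^d))$, put $A_t^0=A_t[m^0]$ and
\begin{equation}\label{eq:u0}
u^0(t,x)=\min\{A_t^0(\gamma):\gamma\in H^1(t,T;\R^d),\ \gamma(t)=x\}.
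\end{equation}
The minimum exists by Lemma~\ref{lem:action}(a) and (c).

\begin{proposition}\label{prop:control}
Let $m^0\in C([0,T];\PP_1(\R^d))$, and define $u^0$ by \eqref{eq:u0}.
\begin{itemize}
\item[(a)] $u^0$ is a locally Lipschitz viscosity solution of the first equation in \eqref{eq:limit}, and $u^0(T,\cdot)=g(\cdot,m^0_T)$.
\item[(b)] Every minimizer $\gamma$ for $u^0(0,\gamma(0))$ solves \eqref{eq:euler} with
\begin{equation}\label{eq:p}
p(t)=D_xg(\gamma(T),m_T^0)+\int_t^TD_xL_0(\gamma,\dot\gamma,m_s^0)\,ds .
\end{equation}
For $t\in(0,T]$, the gradient $D_xu^0(t,\gamma(t))$ exists and equals $p(t)$. For $t=0$, it equals $p(0)$ if it exists.
\end{itemize}
\end{proposition}

\begin{proof}
Concatenating curves gives, for $t\le s$ and $\gamma\in H^1$,
\begin{equation}\label{eq:dpp}
u^0(t,\gamma(t))-u^0(s,\gamma(s))\le\int_t^sL_0(\gamma,\dot\gamma,m_r^0)\,dr,
\end{equation}
with equality if $\gamma$ is a minimizer for $u^0(t,\gamma(t))$.

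(a) Translating a minimizer and using Lemma~\ref{lem:action}(a) and (b) shows that $u^0$ is locally Lipschitz in $x$, uniformly in $t$. For $|x|\le R$, apply \eqref{eq:dpp} to a minimizer $\gamma$ from $(t,x)$ and to the constant curve:
\[
\int_t^s\big(L_0(\gamma,\dot\gamma,m_r^0)-C_R|\dot\gamma|\big)\,dr\le u^0(t,x)-u^0(s,x)\le\int_t^sL_0(x,0,m_r^0)\,dr .
\]
By \eqref{eq:growth} and the boundedness of $r\mapsto L_0(0,0,m_r^0)$, the first integrand is bounded below and the second is bounded above. So $u^0$ is locally Lipschitz in $t$ as well.

Let $\varphi\in C^1$ and $t<T$. If $u^0-\varphi$ has a local maximum at $(t,x)$, use \eqref{eq:dpp} on the line with velocity $v$, divide by $s-t$ and let $s\downarrow t$. This gives $-\partial_t\varphi-\langle D_x\varphi,v\rangle-L_0(x,v,m_t^0)\le0$ at $(t,x)$ for every $v$, which is the subsolution inequality. At a local minimum, the equality in \eqref{eq:dpp} along a minimizer gives, for $s$ close to $t$,
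\begin{align*}
0&\le\int_t^s\big(-\partial_t\varphi-\langle D_x\varphi,\dot\gamma\rangle-L_0(\gamma,\dot\gamma,m_r^0)\big)\,dr\\
&\le\int_t^s\big(-\partial_t\varphi+H_0(\gamma,D_x\varphi,m_r^0)\big)\,dr,
\end{align*}
with the derivatives of $\varphi$ taken at $(r,\gamma(r))$. The last integrand is continuous, so it is nonnegative at $r=t$. This is the supersolution inequality.

(b) The bounds in (M2) allow differentiation under the integral sign in all $H^1$ directions. After an integration by parts, the first variation of $A_0^0$ at $\gamma$ reads
\[
\int_0^T\langle D_vL_0(\gamma,\dot\gamma,m_s^0)+p,\dot\xi\rangle\,ds=0\qquad\text{for all }\xi\in H^1\text{ with }\xi(0)=0 .
\]
As $\dot\xi$ is arbitrary in $L^2$, we get \eqref{eq:euler}. Next, for $t>0$ and $h\in\R^d$, \eqref{eq:dpp} and \eqref{eq:u0} give
\[
u^0(0,\gamma(0))-\int_0^tL_0\Big(\gamma+\frac sth,\dot\gamma+\frac ht,m_s^0\Big)ds
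\le u^0(t,\gamma(t)+h)\le A_t^0(\gamma+h).
\]
The outer terms are $C^1$ in $h$ and agree at $h=0$. Being ordered, they have the same gradient there, and the gradient of the right one is $p(t)$. Hence the middle term is differentiable at $h=0$, with gradient $p(t)$. For $t=0$ the right inequality still holds, with equality at $h=0$, and it identifies the gradient when there is one.
\end{proof}

We now take the singular limit. The hypothesis on the measures is stated so as to serve both theorems.

\begin{proposition}\label{prop:conv}
Let $\eps_k\downarrow0$ and $m^0\in C([0,T];\PP_1(\R^d))$. Suppose that $d_1(m_t^{\eps_k},m_t^0)$ is bounded uniformly in $k$ and $t$, and tends to $0$ for each $t\in(0,T]$. Define $u^0$ by \eqref{eq:u0}.
\begin{itemize}
\item[(a)] $u^{\eps_k}\to u^0$ locally uniformly on $[0,T]\times\R^{2d}$.
\item[(b)] If $\eta^{\eps_k}\to\eta$ in $\PP_1(\Gamma)$, then every $\gamma\in\spt\eta$ is a minimizer for $u^0(0,\gamma(0))$.
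\end{itemize}
\end{proposition}

\begin{proof}
Write $A_t^k=A_t[m^{\eps_k}]$. For all $t$ and all $\gamma$ with $\|\gamma\|_t\le R$,
\begin{multline}\label{eq:close}
|A_t^k(\gamma)-A_t^0(\gamma)|\le\theta(R)\int_0^T\omega_0\big(d_1(m_s^{\eps_k},m_s^0)\big)\,ds\\
+\max_{|y|\le R}|g(y,m_T^{\eps_k})-g(y,m_T^0)|\longrightarrow0 .
\end{multline}
Here we used (M3), dominated convergence, and the fact that the functions $g(\cdot,m_T^{\eps_k})$ are equi-Lipschitz and converge pointwise.

(a) Since $u^0$ is continuous, it suffices to show that $u^{\eps_k}(t_k,x_k,v_k)\to u^0(t,x)$ whenever $(t_k,x_k,v_k)\to(t,x,v)$.

For the lower bound, take a competitor $\xi_k$ whose cost is within $1/k$ of the infimum, and drop its cost of acceleration. By \eqref{eq:apriori} and \eqref{eq:close},
\[
u^{\eps_k}(t_k,x_k,v_k)\ge A_{t_k}^0(\xi_k)-o(1)\ge u^0(t_k,x_k)-o(1)\longrightarrow u^0(t,x).
\]

For the upper bound, let $\gamma$ be a minimizer for $u^0(t,x)$, extended by constants outside $[t,T]$, so that $\dot\gamma\in L^2(\R)$. Put $\delta_k=\sqrt{\eps_k}$ and define $\gamma_k\in H^2(t_k,T;\R^d)$ by
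\begin{equation}\label{eq:filter}
\delta_k\ddot\gamma_k=\dot\gamma-\dot\gamma_k,\qquad\gamma_k(t_k)=x_k,\qquad\dot\gamma_k(t_k)=v_k .
\end{equation}
In terms of the approximate identity $\rho_k(s)=\delta_k^{-1}e^{-s/\delta_k}\mathbf 1_{\{s>0\}}$,
\[
\dot\gamma_k(s)=v_ke^{-(s-t_k)/\delta_k}+\big(\rho_k*(\mathbf 1_{[t_k,T]}\dot\gamma)\big)(s).
\]
Young's inequality for convolutions gives
\[
\|\dot\gamma_k-\dot\gamma\|_{L^2(t_k,T)}\le|v_k|\sqrt{\delta_k}+\|\dot\gamma\|_{L^2(0,t_k)}+\|\rho_k*\dot\gamma-\dot\gamma\|_{L^2(\R)}\longrightarrow0,
\]
where the middle term tends to $0$ because $\dot\gamma=0$ on $(0,t)$. Since $x_k-\gamma(t_k)\to0$, it follows that $\|\gamma_k-\gamma\|_{t_k}\to0$. By \eqref{eq:filter}, $\eps_k|\ddot\gamma_k|^2=|\dot\gamma_k-\dot\gamma|^2$. So \eqref{eq:close} and Lemma~\ref{lem:action}(b) yield
\begin{align*}
u^{\eps_k}(t_k,x_k,v_k)&\le\tfrac12\|\dot\gamma_k-\dot\gamma\|_{L^2(t_k,T)}^2+A_{t_k}^k(\gamma_k)\\
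&=A_{t_k}^0(\gamma)+o(1)\longrightarrow A_t^0(\gamma)=u^0(t,x).
\end{align*}

(b) By (W3), $\gamma$ is a uniform limit of curves $\gamma_k$ that are optimal for $u^{\eps_k}(0,E_0(\gamma_k))$, with $E_0(\gamma_k)$ in the compact set $\spt\mu_0$. By \eqref{eq:apriori}, Lemma~\ref{lem:action}(c), \eqref{eq:close} and part (a),
\[
A_0^0(\gamma)\le\liminf_kA_0^k(\gamma_k)\le\lim_ku^{\eps_k}(0,E_0(\gamma_k))=u^0(0,\gamma(0)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
By \eqref{eq:apriori} and (BC1), all the measures $\eta^\eps$ are concentrated on one compact subset $\{\|\gamma\|_0\le C\}$ of $\Gamma$. By (W2), a subsequence $\eta^{\eps_k}$ converges to some $\eta$ supported in that set. Put $m_t^0=e_t\sharp\eta$. By (W1), $m^0$ is continuous and
\[
\sup_{t\in[0,T]}d_1(m_t^{\eps_k},m_t^0)\le d_1(\eta^{\eps_k},\eta)\longrightarrow0 .
\]
In particular $m^0_0=m_0$. Propositions~\ref{prop:conv}(a) and~\ref{prop:control}(a) give the convergence of $u^{\eps_k}$, the regularity of $u^0$ and the Hamilton--Jacobi equation.

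Let $b(t,x)=-D_pH_0(x,D_xu^0(t,x),m_t^0)$ on the Borel set where $D_xu^0$ exists. By Proposition~\ref{prop:conv}(b), every $\gamma\in\spt\eta$ is a minimizer. By Proposition~\ref{prop:control}(b) and \eqref{eq:legendre}, $b(t,\gamma(t))$ is defined for all $t>0$ and equals $\dot\gamma(t)$ a.e. Hence, for $\psi\in C_c^\infty([0,T)\times\R^d)$,
\[
\psi(0,\gamma(0))+\int_0^T\big(\partial_t\psi+\langle D_x\psi,b\rangle\big)(t,\gamma(t))\,dt=0 .
\]
Integrating against $\eta$ gives the continuity equation. Fubini's theorem applies because $\|\dot\gamma\|_{L^2}\le C$ on $\spt\eta$.

Finally, $m_0$ has a density, so $u^0(0,\cdot)$ is differentiable $m_0$-a.e.\ by Rademacher's theorem. If $x$ is a point of differentiability, every curve of $\spt\eta$ starting at $x$ solves \eqref{eq:euler} with $p(0)=D_xu^0(0,x)$. If \eqref{eq:euler} defines a flow, that curve must be $t\mapsto\pi_1\Phi_t(x,D_xu^0(0,x))$. It depends continuously on such $x\in e_0(\spt\eta)$, because $\spt\eta$ is compact. Since $m_t^0=e_t\sharp\eta$, this proves (ii).
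\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{sec:proof2}

Under the assumptions of Theorem~\ref{thm:2}, the Lagrangian $\frac12|v|^2+L_0(x,\mu)$ satisfies (M1)--(M3) with $\PP_1(\R^{2d})$ in place of $\PP_1(\R^d)$. In Lemma~\ref{lem:action} and Propositions~\ref{prop:control} and~\ref{prop:conv}, the measure in the cost is only a parameter in a metric space. They therefore hold with $\mu$ in place of $m$, and what remains to be proved is compactness of the velocities.

Fix $R$ such that $\spt\mu_0$ lies in the ball of radius $R$ about $0$. Put $P=M_0(T+2)$ and
\[
K=\{\xi\in C^1([0,T];\R^d):|\xi(0)|\le R,\ |\dot\xi|\le P,\ \Lip(\dot\xi)\le M_0\}.
\]
This set is compact for the norm $\max|\xi|+\max|\dot\xi|$.

\begin{lemma}\label{lem:layer}
For each $\eps>0$ there is a continuous map $S_\eps:\Gamma\to C^1([0,T];\R^d)$ with the following property. If $\gamma$ is optimal for $u^\eps(0,x,v)$ and $|x|,|v|\le R$, then $\xi=S_\eps\gamma$ belongs to $K$ and, on $[0,T]$,
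\[
|\dot\gamma(t)-\dot\xi(t)|\le2(R+P)e^{-t/\sqrt\eps},\qquad|\gamma(t)-\xi(t)|\le2(R+P)\sqrt\eps .
\]
\end{lemma}

\begin{proof}
Let $\delta=\sqrt\eps$. For $\gamma\in\Gamma$, set
\[
p(t)=D_xg(\gamma(T),\mu_T^\eps)+\int_t^TD_xL_0(\gamma(s),\mu_s^\eps)\,ds .
\]
Extend $p$ by $p(0)$ for $t<0$, and then to $\R$ by even reflection about $T$. By (C3) and (BC2), $|p|\le P$ and $\Lip(p)\le M_0$. The convolution $q=p*\frac1{2\delta}e^{-|\cdot|/\delta}$ obeys the same two bounds and solves $q-\eps\ddot q=p$. By symmetry, $\dot q(T)=0$. Define
\[
S_\eps\gamma(t)=\gamma(0)-\int_0^tq(s)\,ds .
\]
This map is continuous by dominated convergence, and $S_\eps\gamma\in K$ if $|\gamma(0)|\le R$.

Now let $\gamma$ be optimal and $w=\dot\gamma$. The first variation in the direction $t\mapsto\int_0^t\phi$ gives
\[
\int_0^T\big(\eps\langle\dot w,\dot\phi\rangle+\langle w+p,\phi\rangle\big)\,dt=0\qquad\text{for all }\phi\in H^1\text{ with }\phi(0)=0 .
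\]
Thus $w\in C^2$, $w-\eps\ddot w=-p$ and $\dot w(T)=0$. The difference $y=\dot\gamma-\dot\xi=w+q$ therefore solves $\eps\ddot y=y$ with $\dot y(T)=0$, so
\[
y(t)=(v+q(0))\,\frac{\cosh((T-t)/\delta)}{\cosh(T/\delta)} .
\]
The quotient is at most $2e^{-t/\delta}$. This is the first estimate, and the second follows by integration.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
By (W2), a subsequence $\bar\eta_k=S_{\eps_k}\sharp\eta^{\eps_k}$ converges to some $\eta$ in $\PP_1(K)$, where $K$ carries the $C^1$ norm. Put $\mu_t^0=E_t\sharp\eta$. By (W1) and the definition of $K$, this flow is Lipschitz on $[0,T]$. By (W1) and Lemma~\ref{lem:layer},
\[
d_1(\mu_t^{\eps_k},\mu_t^0)\le d_1(\bar\eta_k,\eta)+2(R+P)\big(\sqrt{\eps_k}+e^{-t/\sqrt{\eps_k}}\big),
\]
which is \eqref{eq:layer}. The second estimate of the lemma also gives $\eta^{\eps_k}\to\eta$ in $\PP_1(\Gamma)$, and hence $m^{\eps_k}\to m^0$ uniformly on $[0,T]$.

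Proposition~\ref{prop:conv} now applies. So $u^{\eps_k}$ converges locally uniformly to the value function $u^0$ associated with $\mu^0$, and every $\gamma\in\spt\eta$ is a minimizer. The regularity of $u^0$, the first two equations of \eqref{eq:limit2} and the boundary conditions follow as in the proof of Theorem~\ref{thm:1}.

For $\gamma\in\spt\eta\subset K$, the first equation of \eqref{eq:euler} reads $\dot\gamma=-p$. It holds for every $t$, because both sides are continuous. By Proposition~\ref{prop:control}(b), together with Rademacher's theorem when $t=0$, we conclude that for each $t\in[0,T]$
\[
E_t(\gamma)=\big(\gamma(t),-D_xu^0(t,\gamma(t))\big)\qquad\text{for $\eta$-a.e. }\gamma .
\]
Taking the image of $\eta$ gives the third equation of \eqref{eq:limit2}.
\end{proof}

\end{document}
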